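# The Statistical Query Complexity of DNF Formulas Beyond the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the uniform distribution, quasi-polynomially many statistical queries of inverse polynomial tolerance suffice to learn DNF formulas of polynomial size. We show that this fails for product distributions, at every constant error $0<\varepsilon<1/2$. Consider formulas with $n$ variables and $s=n^a$ terms, where $a\ge2$ is fixed, and a tolerance $n^{-O(1)}\le\tau\le\varepsilon/(8s)$. If the variables are independently true with probability $p$, where $pn\to\infty$ and $1/p=(\log n)^{\omega(1)}$, then the number of queries needed is $2^{(1/p)^{1\pm o(1)}}$. If moreover $p\le n^{-\Omega(1)}$, we locate the tolerance at which this number drops to a quasi-polynomial. It is $n^{-\Theta(\sqrt{pn})}$ when $\sqrt{pn}\le\log n/\log\log n$, and otherwise we find its exponent up to a factor $O(\log\log n)$. We also show that, for the above range of $\tau$, the worst-case number of queries over all distributions of density at most $L\le 2^n$ is $L^{\Theta(1)}n^{\Theta(\log n)}$.

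## 1 Introduction

A learning algorithm in the statistical query model [10] has two resources: the number of its queries and their precision. Köbler and Lindner [11] bound the first in terms of an approximate version of the general dimension of [1]. Building on [3], they show that under the uniform distribution, learning $s$-term DNF formulas to constant error takes $n^{\Theta(\log s)}$ queries of tolerance $\Theta(1/s)$. Lindner [12] improves the dependence of the tolerance on the error. The upper bound in [11] uses the distribution $D$ only through its density $L=\max_x2^nD(x)$, and in general its proof gives $n^{O(\log(sL))}$ queries.

We ask how far the assumption of uniformity can be relaxed. Some assumption is necessary. By combining [5] and [8], Feldman and Ghazi [7] obtain, for each $\alpha>0$, a lower bound of $2^{n^{1-\alpha}}$ queries of tolerance $n^{-\Omega(\log n)}$ under a distribution that encodes random constraints. Product distributions look more promising, since polynomial regression learns DNF formulas in quasi-polynomial time under all of them [2]. That algorithm, however, uses estimates of quasi-polynomial precision.

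The closest lower bound for product distributions is due to Daniely and Vardi [6]. Assuming local pseudorandom generators, they rule out polynomial time for a biased product distribution. Their formulas evaluate a $t$-ary predicate on inputs that encode a hyperedge, and are true on all other inputs. The probability of an encoding is exponentially small in $t$. Thus their construction says nothing once the error is fixed and $t$ is large.

Our main construction makes a hidden parity of $t$ variables matter on almost all inputs. Let $\lambda$ be the expected number of true variables among those that are true with very small probability. Then $t$ can be of order
$$\min\{\sqrt\lambda,\ \log s/\log\log s\},$$
for any constant error below $1/2$ and any $s\ge n^2$ (Theorem 1). The resulting lower bound is unconditional and also holds for randomized learners. For $s=n^a$ with $a\ge2$, it has the following consequences.

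- Let every variable be true with probability $p$, where $pn\to\infty$ and $1/p=(\log n)^{\omega(1)}$. Then inverse polynomial tolerance requires $2^{(1/p)^{1-o(1)}}$ queries, which exhaustive search over terms essentially matches. For a suitable $p$, the bound is $2^{n/\mathrm{polylog}\,n}$ (Corollary 1).
- If also $p\le n^{-\Omega(1)}$, the square root in the range of $t$ is optimal, and the second term is optimal up to the factor $\log\log s$ (Corollary 2).
- A simple condition characterizes the sequences of product distributions that admit subexponentially many queries of inverse polynomial tolerance (Corollary 3).

Finally, we return to the density $L$. We improve the bound $n^{O(\log(sL))}$ to $L^2n^{O(\log s)}$, and we show that a polynomial dependence on $L$ is necessary for tolerance $s^{-O(1)}$.

## 2 Approximate Learning with Statistical Queries

We work in the model of [11]. Boolean functions take values in $\{0,1\}$, and $\log$ has base 2. A distribution $D$ on $\{0,1\}^n$ is fixed and known to the learner. Distances are measured by $\varrho(f,g)=\Pr_D[f\ne g]$.

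A query of the protocol $\mathrm{STAT}_D(\tau)$ is a function $\psi:\{0,1\}^n\times\{0,1\}\to\{0,1\}$. An answer is a number $\sigma$, and $f$ is *consistent* with it if
$$|\mathrm E_D[\psi(x,f(x))]-\sigma|\le\tau .$$
The teacher may give any answer consistent with the target. The *version space* consists of the members of the concept class $C$ that are consistent with all answers so far. The *learning complexity* $\mathrm{LC}$ is the least worst-case number of queries that confines the version space to distance $\varepsilon$ from the target.

An *answering scheme* assigns an answer to every query. It need not be consistent with any function. The *general dimension* $\mathrm{Gdim}$ is the least $d$ such that every answering scheme has at most $d$ answers whose version space has diameter at most $\varepsilon$. By [11, Lemma 1], $\mathrm{Gdim}\le\mathrm{LC}$.

Let $DNF_{s,n}$ be the class of functions of $n$ variables that have a DNF formula with at most $s$ terms. For this class we write $\mathrm{LC}(D,\tau)$ and $\mathrm{Gdim}(D,\tau)$, suppressing $s$, $n$ and $\varepsilon$. Throughout, $0<\varepsilon<1/2$ and $\gamma=1/2-\varepsilon$.

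A distance query is a special statistical query, and two distance queries simulate any statistical query at the same tolerance [11, Proposition 2]. So our lower bounds also hold for learning by distances, as do our upper bounds after doubling.

For a product distribution $D$ we put $p_i=\Pr_D[x_i=1]$. Since $DNF_{s,n}$ is closed under negating variables, we always assume $p_i\le1/2$. Given $p>0$, we call the variable $x_i$ *rare* if $p_i\le p$, and we let
$$\lambda_p(D)=\sum_{i:\,p_i\le p}p_i .$$
The product distribution with $p_i=p$ for all $i$ is denoted by $U_p$.

For $A\subseteq[n]$, let $\chi_A(y)=(-1)^{\sum_{i\in A}y_i}$ and $x_A=\prod_{i\in A}x_i$. We need the following form of Bonami's inequality.

**Proposition 1** ([13, Theorem 9.21]). *Let $F=\sum_{|A|\le t}\hat F(A)\chi_A$ and let $r\ge2$ be real. Then, under the uniform distribution, $\|F\|_r\le(r-1)^{t/2}\|F\|_2$.*

## 3 General Dimension for Random Targets

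Our answering schemes reply according to the average of a random target.

**Definition 1.** *Let $f$ be a random member of $C$, with mean $\varphi(x)=\mathrm E_f[f(x)]$. We call $f$ $(\tau,\eta)$-concentrated if for every $h:\{0,1\}^n\to[-1,1]$,*
$$\Pr_f\big[\,|\mathrm E_D[h\cdot(f-\varphi)]|>\tau\,\big]\le\eta .$$

**Lemma 1.** *Suppose that $f\in C$ is $(\tau,\eta)$-concentrated and that $\mathrm E_D[(2\varphi-1)^2]\le\gamma^2$.*

1. *The general dimension of $C$ under $\mathrm{STAT}_D(\tau)$ is at least $\gamma/(4\eta)$.*
2. *Let $\tau<\gamma/2$. A randomized algorithm that, for every target and teacher, outputs a Boolean hypothesis of error at most $\varepsilon$ with probability at least $1/2$ needs at least $1/(2\eta)-1$ queries.*

*Proof.* For a query $\psi$, put $h(x)=\psi(x,1)-\psi(x,0)$ and answer $\mathrm E_D[\psi(x,0)+h(x)\varphi(x)]$. The true value differs from this answer by $\mathrm E_D[h\cdot(f-\varphi)]$. Hence each answer of this scheme excludes $f$ with probability at most $\eta$.

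Suppose that $d$ of these answers leave a version space of diameter at most $\varepsilon$. Two independent copies $f,f'$ both lie in it with probability at least $1-2d\eta$. Therefore
$$\varepsilon+2d\eta\ \ge\ \mathrm E[\varrho(f,f')]\ =\ 2\,\mathrm E_D[\varphi(1-\varphi)]\ \ge\ \frac{1-\gamma^2}{2},$$
which gives $d\ge\gamma/(4\eta)$.

For the second part, consider an algorithm with $d$ queries, and let the teacher follow the scheme whenever this is consistent with the target. Fix the coins of the algorithm and simulate it on the answers of the scheme for at most $d$ queries. Let $g$ be its output, or any Boolean function if there is none. Then
$$\varrho(g,f)=\tfrac12-\tfrac12\mathrm E_D[(2g-1)(2\varphi-1)]+\mathrm E_D[(1-2g)(f-\varphi)].$$
With probability at least $1-(d+1)\eta$ over $f$, the actual run agrees with the simulation and $\varrho(g,f)\ge1/2-\gamma/2-\tau>\varepsilon$. Averaging over the coins gives $(d+1)\eta\ge1/2$. □

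To prove concentration we use hypercontractivity, following Feldman, Perkins and Vempala [8].

**Lemma 2.** *Let $G\subseteq\{0,1\}^n$ and $W:G\to[-1,1]$. For each $x\in G$ let $A(x)\subseteq[n]$ be a set of size $t\ge1$, and suppose that $\Pr_D[x\in G,\ A(x)=A]\le p^t$ for all $A$. Put*
$$F(y)=\sum_{x\in G}D(x)W(x)\chi_{A(x)}(y).$$
*Then, for uniform $y\in\{0,1\}^n$ and every $\theta>0$,*
$$\Pr_y[\,|F(y)|>\theta\,]\le4^t\cdot2^{-t\theta^{2/t}/(4p)} .$$

*Proof.* The absolute values of the Fourier coefficients of $F$ are at most $p^t$ and sum to at most 1. Hence $\|F\|_2^2\le p^t$. Let $r=\theta^{2/t}/(4p)$. If $r<2$, the claimed bound exceeds 1. Otherwise, Markov's inequality and Proposition 1 give
$$\Pr[|F|>\theta]\le\big((rp)^{t/2}/\theta\big)^r=2^{-tr}.\qquad\square$$

## 4 Hard DNF Formulas for Product Distributions

We give the rare variables hidden colors and let the target depend on the sum of the colors of $t$ true variables. The difficulty is that a small formula cannot check that $t$ rare variables are true, because terms with many positive rare literals have negligible probability.

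What a term can do is to forbid all variables of a wrong color. This suffices inside a region that contains at most $t$ true variables. We choose regions in which many more than $t$ are expected, so that "at most $t$" nearly always means "exactly $t$". We then take just enough random overlapping regions to balance the target on almost every input. This last step is modeled on Talagrand's random formulas [14]. The use of blocks, and of extra terms that accept ill-formed inputs, comes from [5, 6].

Let $t\ge1$ be an integer and let $q=2^b\ge4$. Eventually $q$ will depend on $\varepsilon$ only. Put
$$w=q^7t^2,\qquad\beta=\frac1{qw},\qquad R=qw^2 .$$
Let $D$ be a product distribution, and suppose that $p\le\beta$ and $\lambda_p(D)\ge2w=2\beta R$. We can then greedily choose disjoint *blocks* $X_1,\dots,X_R$ of rare variables such that
$$\beta\le\sum_{i\in X_k}p_i\le2\beta\qquad(k\in[R]).$$
On input $x$, a block is *occupied* if it contains a true variable. The input has a *collision* if some block contains two true variables.

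Let $Y_1,\dots,Y_M\subseteq[R]$ be sets of blocks, called *regions*. They will be chosen in Lemma 4. Let $u_j(x)$ be the number of occupied blocks in $Y_j$, and let $A_j(x)$ be the set of true variables in these blocks.

A *coloring* $z$ assigns a color $z_{j,i}\in\mathbb F_2^b$ to each $j\in[M]$ and $i\in[n]$. We define $f_z(x)=1$ if and only if one of the following holds:

- (a) $x$ has a collision;
- (b) $u_j(x)<t$ for some $j$;
- (c) $u_j(x)=t$ and $\sum_{i\in A_j(x)}z_{j,i}=0$ for some $j$.

Our random target is $f_z$ for uniform $z$, and $\varphi$ denotes its mean.

**Lemma 3.** *Each $f_z$ has a DNF formula with at most $\binom n2+M(q(R+1))^t$ terms.*

*Proof.* Condition (a) is expressed by the terms $x_ix_{i'}$ with $i\ne i'$ in a common block. For $S\subseteq Y_j$, let $T_{j,S}$ be the conjunction of the negations of all variables in the blocks of $Y_j\setminus S$. Condition (b) is expressed by the terms $T_{j,S}$ with $|S|<t$.

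For each $j$, each $S\subseteq Y_j$ of size $t$, and each tuple $(c_k)_{k\in S}$ of colors with sum zero, add the term
$$T_{j,S}\ \wedge\ \bigwedge_{k\in S}\ \bigwedge_{i\in X_k:\ z_{j,i}\ne c_k}\bar x_i .$$
Suppose that $x$ satisfies neither (a) nor (b). Then this term is true exactly if the occupied blocks of $Y_j$ are those in $S$, and for each $k\in S$ the unique true variable of $X_k$ has color $c_k$. So on such inputs the added terms express (c). The count follows because $[R]$ has at most $(R+1)^t$ subsets of size at most $t$. □

**Lemma 4.** *There is an absolute constant $c_0$ such that, for some $M\le q\,4^{q^2t}$ and some choice of the regions,*
$$\mathrm E_D[(2\varphi-1)^2]\le c_0/q .$$

*Proof.* All constants hidden in this proof are absolute, and we may assume that $q$ is large.

Let $u(x)$ be the total number of occupied blocks, and let $\nu=\mathrm E_D[u]$. The blocks are occupied independently, each with a probability between $1-e^{-\beta}\ge\beta/2$ and $2\beta$. Hence $w/2\le\nu\le2w$, and the variance of $u$ is at most $\nu$.

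Call an integer $u$ *typical* if $|u-\nu|\le\sqrt{q\nu}$. Since $\nu\ge q^7t^2/2$, every typical $u$ satisfies $u-t\ge\nu/2$. By Chebyshev's inequality, $u(x)$ is typical except with probability $1/q$. A collision has probability at most $R(2\beta)^2/2=2/q$.

Put each block into each region independently with probability $\alpha=q^2t/\nu\le1/2$. Let $\pi(u)$ and $\pi_<(u)$ be the probabilities that a binomial variable with parameters $u$ and $\alpha$ is equal to $t$ and less than $t$, respectively. We need three estimates.

First, let $u$ be typical and $1\le i\le t$. The ratio of the probabilities of the values $i-1$ and $i$ is
$$\frac{i(1-\alpha)}{(u-i+1)\alpha}\le\frac{2t}{\nu\alpha}=\frac2{q^2}.$$
Summing a geometric series gives
$$\pi_<(u)\le4\pi(u)/q^2.\tag{1}$$

Second, for typical $u$ we have $t/(u+1)\le\alpha$, and so
$$\frac{\pi(u+1)}{\pi(u)}=\frac{1-\alpha}{1-t/(u+1)}\in[1-\alpha,\,1].$$
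Let $u_0$ be the least typical integer. Since $2\alpha\sqrt{q\nu}=2q^{5/2}t/\sqrt\nu\le3/q$, every typical $u$ satisfies
$$(1-3/q)\,\pi(u_0)\le\pi(u)\le\pi(u_0).\tag{2}$$
This is the step that requires $\nu$ to be of order $t^2$.

Third, $\nu/2\le u_0\le\nu$ and $1-\alpha\ge4^{-\alpha}$. Hence
$$\pi(u_0)\ge(u_0\alpha/t)^t(1-\alpha)^{u_0}\ge4^{-q^2t}.$$

Now let $M=\lceil q\ln2/\pi(u_0)\rceil\le q\,4^{q^2t}$. By (2), $M\pi(u)=q\ln2+O(1)$ for all typical $u$.

Different regions use independent colors. So for every $x$ without a collision,
$$1-\varphi(x)=\prod_{j=1}^M\xi_j(x),\qquad
\xi_j(x)=\begin{cases}0&\text{if }u_j(x)<t,\\ 1-1/q&\text{if }u_j(x)=t,\\ 1&\text{if }u_j(x)>t.\end{cases}\tag{3}$$
Fix such an $x$ for which $u=u(x)$ is typical. Over the choice of the regions, the $\xi_j(x)$ are independent. Thus $\mathrm E[(1-\varphi(x))^k]=(1-a_k)^M$ for $k=1,2$, where
$$a_1=\pi_<(u)+\frac{\pi(u)}q,\qquad a_2=\pi_<(u)+\Big(\frac2q-\frac1{q^2}\Big)\pi(u).$$
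By (1), $a_k=O(1/q)$ and $Ma_k=k\ln2+O(1/q)$. Consequently $(1-a_k)^M=2^{-k}+O(1/q)$, and
$$\mathrm E[(2\varphi(x)-1)^2]=4(1-a_2)^M-4(1-a_1)^M+1=O(1/q).$$
The remaining inputs have probability at most $3/q$. Hence the claimed bound holds on average over the regions, and therefore for some choice of them. □

Fix regions as in Lemma 4. Although the same variables occur in many regions, we can analyze the regions one at a time.

**Lemma 5.** *For every $\tau>0$, the target $f_z$ is $(\tau,\eta)$-concentrated with*
$$\eta=Mq\,4^t\cdot2^{-t(\tau/M)^{2/t}/(4p)} .$$

*Proof.* If $x$ has a collision, then $f_z(x)=\varphi(x)=1$. Otherwise $1-f_z(x)=\prod_j\zeta_j(x)$, where $\zeta_j(x)=0$ if region $j$ witnesses (b) or (c), and $\zeta_j(x)=1$ if it does not. The value $\zeta_j(x)$ depends only on the colors of region $j$, and its mean is $\xi_j(x)$. From (3) we get the telescoping sum
$$f_z(x)-\varphi(x)=\sum_{j=1}^MW_j(x)\big(\xi_j(x)-\zeta_j(x)\big),\qquad W_j=\prod_{k<j}\zeta_k\prod_{k>j}\xi_k\in[0,1].$$

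Let $G_j$ be the set of inputs without a collision for which $u_j(x)=t$. The $j$-th summand vanishes outside $G_j$. For $v\in\mathbb F_2^b$, define $y^{j,v}\in\{0,1\}^n$ by $y^{j,v}_i=v\cdot z_{j,i}$. For $x\in G_j$, orthogonality of characters gives
$$\xi_j(x)-\zeta_j(x)=\frac1q\sum_{v\ne0}\chi_{A_j(x)}(y^{j,v}).$$
Hence, for any $h$ with values in $[-1,1]$,
$$\mathrm E_D[h\cdot(f_z-\varphi)]=\frac1q\sum_{j=1}^M\sum_{v\ne0}F_{j,v},\qquad F_{j,v}=\sum_{x\in G_j}D(x)h(x)W_j(x)\chi_{A_j(x)}(y^{j,v}).$$
If the left side exceeds $\tau$ in absolute value, then some $|F_{j,v}|$ exceeds $\tau/M$.

Fix $j$ and $v\ne0$, and condition on the colors of the regions $k<j$. Then $W_j$ is fixed, while $y^{j,v}$ is uniform. For $x\in G_j$, the set $A_j(x)$ consists of $t$ rare variables that are true in $x$. So each of its values has probability at most $p^t$, and Lemma 2 applies with $\theta=\tau/M$. A union bound over $j$ and $v$ completes the proof. □

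These lemmas yield our main lower bound.

**Theorem 1.** *For every $0<\varepsilon<1/2$ there is a constant $K$ with the following property. Let $D$ be a product distribution, let $p,\tau>0$, and let $t\ge1$ be an integer such that*
$$\lambda_p(D)\ge Kt^2,\qquad p\le\frac1{Kt^2},\qquad s\ge\max\{n^2,(Kt)^{4t}\}.$$
*Then $\mathrm{LC}(D,\tau)\ge\mathrm{Gdim}(D,\tau)\ge N$, where*
$$\log N=t\Big(\frac{\tau^{2/t}}{Kp}-K\Big).$$
*If $\tau<\gamma/2$, then randomized learners as in Lemma 1 need at least $N-1$ queries.*

*Proof.* Let $q\ge4$ be a power of two with $c_0/q\le\gamma^2$, and put $K_0=q\,4^{q^2}$. If $K\ge q^8$, the first two hypotheses allow the construction, and $M\le K_0^t$.

Since $R=q^{15}t^4$, Lemma 3 bounds the number of terms by $n^2/2+(2K_0q^{16}t^4)^t$. This is at most $s$ if $K$ is large enough. Lemma 5 gives
$$\log\frac1\eta\ \ge\ t\Big(\frac{\tau^{2/t}}{4K_0^2\,p}-\log(4qK_0)\Big).$$
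By Lemma 4, we may apply Lemma 1. Both claims follow if $K$ is large enough in terms of $q$ and $\gamma$. □

## 5 The Learning Complexity under Product Distributions

We now show that Theorem 1 is close to optimal. All our upper bounds use nonadaptive queries $\psi(x,y)=T(x)\wedge y$, where $T$ is a term.

**Lemma 6.** *Let $D$ be any distribution.*

1. *If $f,g\in DNF_{s,n}$ and $\varrho(f,g)>\varepsilon$, then some term $T$ satisfies $\mathrm E_D[T]\ge|\mathrm E_D[T\cdot(f-g)]|>\varepsilon/(2s)$.*
2. *Suppose that a set $\mathcal T$ of terms contains, for each such pair $f,g$, a term $T$ with $|\mathrm E_D[T\cdot(f-g)]|>2\tau$. Then $\mathrm{LC}(D,\tau)\le|\mathcal T|$.*

*Proof.* By symmetry, assume $\Pr_D[f=1,g=0]>\varepsilon/2$. Every term $T$ that implies $f$ satisfies $\mathrm E_D[T\cdot(f-g)]=\Pr_D[T=1,g=0]$. For one of the $s$ terms of $f$, this exceeds $\varepsilon/(2s)$.

For the second part, query every $T\in\mathcal T$. Any two functions $f,g$ in the resulting version space satisfy $|\mathrm E_D[T\cdot(f-g)]|\le2\tau$ for all $T\in\mathcal T$. So the version space has diameter at most $\varepsilon$. □

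The next theorem adapts three known methods: Verbeurgt's enumeration of short terms [15], low-degree approximation under product distributions (compare [2]), and the influence bound of Bshouty and Tamon for monotone functions [4].

**Theorem 2.** *Let $D$ be a product distribution, let $0<p\le1/2$, and put $\lambda=\lambda_p(D)$.*

1. *Let $d=8\lambda/\varepsilon$. If $\tau\le\frac{\varepsilon}{8s}(n+1)^{-d}$, then $\mathrm{LC}(D,\tau)\le(2n+1)^{d+\ln(8s/\varepsilon)/p}$.*
2. *Let $\ell=\log(2s/\varepsilon)$. If $\tau\le\frac{\varepsilon}{8s}(n+1)^{-4\ell}$, then $\mathrm{LC}(D,\tau)\le(n+1)^{5\ell}$.*
3. *Suppose that all variables are rare. Let $c=\log(64s/\varepsilon)/\log(1/p)$ and $d=64(2c+\sqrt\lambda)/\varepsilon$. If $\tau\le\frac\varepsilon4(4n+4)^{-d}$, then $\mathrm{LC}(D,\tau)\le(n+1)^d$.*

*Proof.* In each case we verify the condition in the second part of Lemma 6. Let $f,g\in DNF_{s,n}$ with $\varrho(f,g)>\varepsilon$.

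*Part 1.* Let $\mathcal T$ consist of the terms that fix all rare variables, set at most $d$ of them to 1, and have at most $\ln(8s/\varepsilon)/p$ further literals. Assume $\Pr[f=1,g=0]>\varepsilon/2$.

A literal on a variable that is not rare is true with probability at most $1-p$. So the terms of $f$ with more than $\ln(8s/\varepsilon)/p$ such literals have total probability at most $\varepsilon/8$. By Markov's inequality, more than $d$ rare variables are true with probability at most $\varepsilon/8$.

The rest of the event $\{f=1,g=0\}$ has probability greater than $\varepsilon/4$. It is covered by at most $s(n+1)^d$ members of $\mathcal T$ that imply $f$. One of them satisfies $\mathrm E[T\cdot(f-g)]>2\tau$.

*Part 2.* Let $\theta=2^{-\ell}$, and let $T=x_P\prod_{i\in B}(1-x_i)$ be the term from the first part of Lemma 6. Put $\mu=\sum_{i\in B}p_i$. Since $\theta<\mathrm E[T]\le2^{-|P|}e^{-\mu}$, we have $|P|\le\ell$ and $\mu\le\ell\ln2$.

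Let $k=\lceil4\ell\rceil\ge2e\mu$. By the Bonferroni inequalities,
$$\mathrm E\,\Big|\,T-\sum_{A\subseteq B,\ |A|<k}(-1)^{|A|}x_{P\cup A}\Big|\ \le\sum_{A\subseteq B,\ |A|=k}\mathrm E[x_A]\ \le\ \frac{\mu^k}{k!}\ \le\ 2^{-k}\ \le\ \frac\theta2 .$$
The approximating sum has at most $(n+1)^{4\ell}$ monomials. One of them therefore satisfies
$$|\mathrm E[x_{P\cup A}(f-g)]|>\tfrac\theta2(n+1)^{-4\ell}\ge2\tau.$$
So we may take for $\mathcal T$ all monomials of degree at most $5\ell$.

*Part 3.* Variables with $p_i=0$ can be ignored. Put $\sigma_i^2=p_i(1-p_i)$, and expand functions in the orthonormal basis $\phi_A=\prod_{i\in A}(x_i-p_i)/\sigma_i$.

Obtain $f'$ from $f$ by deleting all terms with more than $c$ positive literals. Then $\|f-f'\|_2^2\le sp^c=\varepsilon/64$. Let $\Delta_i(x)\in\{-1,0,1\}$ be the change in $f'$ when $x_i$ is switched from 0 to 1. The standard identities for this basis [13, Section 8.4] read
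$$\widehat{f'}(\{i\})=\sigma_i\mathrm E[\Delta_i],\qquad\sum_A|A|\,\widehat{f'}(A)^2=\sum_i\sigma_i^2\,\mathrm E[\Delta_i^2].$$

If $x_i=1$ and $\Delta_i(x)=1$, then $f'(x)=1$, and every term of $f'$ satisfied by $x$ contains the positive literal $x_i$. For each $x$, this happens for at most $c$ indices $i$. Since $\Delta_i$ does not depend on $x_i$, it follows that $\sum_ip_i\Pr[\Delta_i=1]\le c$. Using $\mathrm E[\Delta_i^2]=2\Pr[\Delta_i=1]-\mathrm E[\Delta_i]$ and the Cauchy–Schwarz inequality, we obtain
$$\sum_A|A|\,\widehat{f'}(A)^2\le2c-\sum_i\sigma_i\widehat{f'}(\{i\})\le2c+\sqrt\lambda .$$

Thus the part of $f'$ of degree greater than $d$ has norm at most $\sqrt\varepsilon/8$, and that of $f$ has norm at most $\sqrt\varepsilon/4$. The same holds for $g$. Since $\|f-g\|_2^2>\varepsilon$, some set $A$ with $|A|\le d$ has a coefficient $\kappa=\mathrm E[(f-g)\phi_A]$ with
$$\kappa^2>\tfrac{3\varepsilon}4(n+1)^{-d}.$$
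Moreover, $|\kappa|\le\mathrm E|\phi_A|=2^{|A|}\prod_{i\in A}\sigma_i$. Therefore
$$\Big|\mathrm E\Big[(f-g)\prod_{i\in A}(x_i-p_i)\Big]\Big|=|\kappa|\prod_{i\in A}\sigma_i\ \ge\ 2^{-d}\kappa^2 .$$
The product on the left expands into at most $2^d$ monomials with coefficients in $[-1,1]$. One of them satisfies $|\mathrm E[x_B(f-g)]|\ge4^{-d}\kappa^2>2\tau$. So we may take for $\mathcal T$ all monomials of degree at most $d$. □

For the corollaries below, fix $0<\varepsilon<1/2$ and $a\ge2$, and let $s=n^a$. The first gives the learning complexity for inverse polynomial tolerance, including the tolerance $\Theta(1/s)$ of [11].

**Corollary 1.** *Let $pn\to\infty$ and $1/p=(\log n)^{\omega(1)}$, and let $n^{-O(1)}\le\tau\le\varepsilon/(8s)$. Then*
$$\log\mathrm{LC}(U_p,\tau)=(1/p)^{1\pm o(1)} .$$
*For $p=(\log n)^2/n$, we have $\log\mathrm{LC}(U_p,\tau)\ge n/(\log n)^{O(1)}$.*

*Proof.* Since $\lambda_{p/2}(U_p)=0$, the first part of Theorem 2 gives $\log\mathrm{LC}=O((\log n)^2/p)$. For the lower bound, put
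$$t=\Big\lfloor\min\Big\{\sqrt{pn/K},\ \frac{\log n}{4\log\log n}\Big\}\Big\rfloor.\tag{4}$$
Then $t\to\infty$, and the hypotheses of Theorem 1 hold for large $n$.

It remains to check that $\tau^{2/t}=p^{o(1)}$. If $p\le n^{-1/2}$, this follows from $\tau^{2/t}=n^{-o(1)}$. If $p>n^{-1/2}$, then $t=\Theta(\log n/\log\log n)$, and so $\tau^{2/t}\ge(\log n)^{-O(1)}$. The latter estimate also holds for $p=(\log n)^2/n$, which gives the last claim. □

Neither condition on $p$ can be dropped if the bound is to exceed a quasi-polynomial. By Theorem 2, a suitable inverse polynomial tolerance permits quasi-polynomially many queries if $1/p=(\log n)^{O(1)}$, and polynomially many if $pn=O(1)$.

Next we determine how small the tolerance must be to avoid the exponential bound.

**Corollary 2.** *Let $pn\to\infty$ and $p\le n^{-\delta}$ for a constant $\delta>0$. Put*
$$m_1=\min\Big\{\sqrt{pn},\frac{\log n}{\log\log n}\Big\},\qquad m_2=\min\{\sqrt{pn},\log n\}.$$
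*There are constants $c_1,c_2>0$, depending only on $\varepsilon$, $a$ and $\delta$, such that for large $n$:*

1. *if $\tau\ge n^{-c_1m_1}$, then $\mathrm{LC}(U_p,\tau)\ge2^{1/\sqrt p}$;*
2. *if $\tau\le n^{-c_2m_2}$, then $\mathrm{LC}(U_p,\tau)\le n^{c_2m_2}$.*

*Proof.* The integer $t$ in (4) is $\Omega(m_1)$. For small enough $c_1$, we thus have $\tau^{2/t}\ge n^{-\delta/4}\ge p^{1/4}$. Theorem 1 gives $\log\mathrm{LC}\ge p^{-3/4}/K-K\ge p^{-1/2}$.

The second claim follows from the third part of Theorem 2, where $c=O(1)$, if $\sqrt{pn}\le\log n$. Otherwise it follows from the second part. □

The two exponents agree up to a constant factor when $\sqrt{pn}\le\log n/\log\log n$. Beyond that point they differ by a factor $O(\log\log n)$, which we have not been able to remove.

Since Theorem 1 does not require equal biases, we also obtain a classification of arbitrary product distributions.

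**Corollary 3.** *For any sequence of product distributions $D_n$ on $\{0,1\}^n$, the following are equivalent.*

1. *For every $\delta>0$ there is a $c>0$ such that $\mathrm{LC}(D_n,n^{-c})\le2^{n^\delta}$ for all large $n$.*
2. *For every $\delta>0$, the sequence $\lambda_{n^{-\delta}}(D_n)$ is bounded.*

*Proof.* If the second condition holds, apply the first part of Theorem 2 with $p=n^{-\delta/2}$.

Conversely, suppose that $\lambda_{n^{-\delta}}(D_n)$ is unbounded for some $\delta$, and let $c>0$ be arbitrary. For infinitely many $n$, Theorem 1 applies with $p=n^{-\delta}$ and $t=\lceil8c/\delta\rceil$. For all large such $n$ it gives
$$\log\mathrm{LC}(D_n,n^{-c})\ge n^{3\delta/4}/K-K>n^{\delta/2}.$$
So the first condition fails for $\delta/2$. □

## 6 The Learning Complexity under Bounded Density

We now drop independence and assume only that $D$ has *density at most $L$*, that is, $D(x)\le L2^{-n}$ for all $x$. A term of substantial probability can then have about $\log L$ literals. This causes the factor $n^{O(\log L)}$ in the argument of [11]. However, only few such terms can have substantial probability at the same time. We prove this by a high-moment argument of the kind used for upper tails in [9].

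**Lemma 7.** *Let $D$ have density at most $L$, let $0<\alpha\le1/8$, and put $w=2\log(1/\alpha)$. Then at most $L^2\alpha^{-5}(2n+1)^w$ terms $T$ satisfy $\mathrm E_D[T]>4\alpha$.*

*Proof.* Let $\mathcal T$ be the set of these terms, viewed as sets of literals. Let $X$ be the set of inputs that satisfy at least a $2\alpha$ fraction of $\mathcal T$. By averaging, $D(X)\ge2\alpha$, so $X$ has uniform measure at least $2\alpha/L$.

Put $J=\lceil\log L/\log(1/\alpha)\rceil+1$. We claim that there is a set $S$ of fewer than $Jw$ literals such that $|T\setminus S|<w$ for at least an $\alpha$ fraction of the terms $T\in\mathcal T$.

Suppose not. Draw $T_1,\dots,T_J$ independently and uniformly from $\mathcal T$, and let $S_j=T_1\cup\dots\cup T_j$. Fix $x\in X$. Call step $j$ *good* if $x$ satisfies $T_j$, and in addition $|S_{j-1}|\ge Jw$ or $|T_j\setminus S_{j-1}|\ge w$. Whatever the earlier draws were, step $j$ is good with probability at least $2\alpha-\alpha$.

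If all steps are good, then $|S_J|\ge Jw$ and $x$ satisfies all literals in $S_J$. For a uniform $x\in\{0,1\}^n$, that event has probability at most $2^{-Jw}=\alpha^{2J}$. Hence $(2\alpha/L)\alpha^J\le\alpha^{2J}$, which contradicts $\alpha^J\le\alpha/L$. This proves the claim.

A term $T$ is determined by $T\cap S$ and $T\setminus S$. Therefore $\alpha|\mathcal T|\le2^{Jw}(2n+1)^w$. Finally, $2^{Jw}=\alpha^{-2J}\le L^2\alpha^{-4}$. □

For the lower bound we use the encoding of constraints from [5, 7] and estimate it with Lemma 2.

**Theorem 3.** *Let $n,s\ge2$ and $0<\varepsilon<1/2$.*

1. *If $D$ has density at most $L$ and $\tau\le\varepsilon/(4s)$, then $\mathrm{LC}(D,\tau)\le L^2n^{O(\log(s/\varepsilon))}$.*
2. *If $2s\le L\le2^n$, then there is a distribution $D$ of density at most $L$ such that, for all $c>0$ and $\tau\ge s^{-c}$,*
$$\mathrm{Gdim}(D,\tau)\ge\frac{\gamma}{16s^2}\,L^{4^{-c}/8}.$$

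*Proof.* The first part follows from Lemmas 6 and 7 with $\alpha=\varepsilon/(8s)$.

For the second part, let $t=\lfloor\log s\rfloor+1$ and $m=\lfloor(\log L)/t\rfloor\ge1$. Then $\frac12\log L\le tm\le\log L\le n$. Take $t$ disjoint blocks of $m$ variables. Under $D$, exactly one variable in each block is true, chosen independently and uniformly, and the variables outside the blocks are uniform. The density is $2^{tm}/m^t\le L$.

Let $A(x)$ be the set of true variables in the blocks. For $z\in\{0,1\}^n$, let $f_z$ have one term for each $v\in\{0,1\}^t$ of odd weight. For every $k$, this term negates the variables $i$ of the $k$-th block with $z_i\ne v_k$. There are $2^{t-1}\le s$ terms, and on the support of $D$ we have
$$f_z(x)=\tfrac12-\tfrac12\chi_{A(x)}(z).$$

For uniform $z$, the mean is $1/2$ on this support. Apply Lemma 2 with $p=1/m$, and note that $\tau^{2/t}\ge4^{-c}$ and $4^t\le4s^2$. It shows that $f_z$ is $(\tau,\eta)$-concentrated with $\eta=4s^2L^{-4^{-c}/8}$. Lemma 1 completes the proof. □

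The uniform distribution has density 1, and for it [11, Lemma 4] gives the lower bound $\binom n{\lfloor\log s\rfloor}\tau^2$. Taking the larger of this bound and the one in Theorem 3 determines the worst case up to a polynomial.

**Corollary 4.** *Fix $0<\varepsilon<1/2$ and $a\ge2$, let $s=n^a$, and let $n^{-O(1)}\le\tau\le\varepsilon/(4s)$. For all $1\le L\le2^n$, the maximum of $\mathrm{LC}(D,\tau)$ over the distributions $D$ of density at most $L$ is*
$$L^{\Theta(1)}\,n^{\Theta(\log n)}.$$
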